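\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\sbn}{\mathrm{sbn}}
\newcommand{\tw}{\mathrm{tw}}
\newcommand{\ctw}{\mathrm{ctw}}
\newcommand{\rside}{\rho_{\mathrm{side}}}
\newcommand{\robl}{\rho_{\mathrm{obl}}}
\newcommand{\rfix}{\rho_{\mathrm{fix}}}
\newcommand{\FAIL}{\mathtt{FAIL}}
\newcommand{\out}{\mathit{outcome}}

\begin{document}

\title{Fair Leader Election for Rational Agents in General Networks:\\ Brambles and Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how large a coalition of rational agents a given asynchronous network can tolerate in fair leader election, without cryptographic assumptions. The network is an undirected graph on $n$ processors, known to all of them, and every agent prefers any leader to a failure. Yifrach and Mansour identified one obstruction, the $k$-simulated trees.

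When the coalition has a side channel, we show that a $k$-resilient protocol exists if and only if the network is not a \emph{minor} of a $k$-simulated tree, that is, if and only if it has a strict bramble of order greater than $k$. When there is no side channel, and the schedule sees the number of messages on each link but not their contents, the same threshold holds up to a factor of $3$. In both models, the smallest coalition size that cannot be tolerated is $\Theta(\text{treewidth})$. The protocols have no bias at all. The attacks add more than $(\ln n)/n^2$ to the probability of a chosen leader, and they fix the outcome of a coin toss with probability arbitrarily close to $1$.

We also give a $k$-resilient protocol with polynomial communication for every network of treewidth at least $2k$. Finally, when there is no side channel and the schedule is a sequence of links fixed in advance, we show that the resilience attainable with arbitrarily small bias is polynomially related to the connected treewidth.
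\end{abstract}

\section{Introduction}

Processors that belong to different owners often have to choose one of themselves for a privileged role. Each has its own preferences, and a group of them will leave the prescribed protocol if this helps its members. A fair leader election protocol chooses each of the $n$ processors with probability $1/n$. It is \emph{$k$-resilient} if no coalition of at most $k$ processors gains by deviating, given that everybody regards a failed election as the worst outcome. The problem was introduced by Abraham, Dolev and Halpern~\cite{ADH}.

In an asynchronous network, the attainable $k$ depends on the topology. The complete network tolerates every $k<n/2$, and no network does better~\cite{ADH}. Yifrach and Mansour~\cite{YM} obtained $k=\Theta(\sqrt n)$, with negligible bias, on the unidirectional ring. They also asked for the smallest $k$ at which the task becomes impossible on other topologies, and gave an impossibility result for \emph{$k$-simulated trees}. These are the graphs that become a tree after contracting disjoint connected sets of at most $k$ vertices.

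This leaves the basic question open: which property of a network makes a fair election possible? Connectivity, which governs Byzantine fault tolerance, is not the answer. Attaching a leaf to a complete network destroys its connectivity, yet the old processors can still elect a leader fairly and tell the leaf. We show that the answer is given by the obstructions to tree-like structure from the theory of graph minors.

On a general graph we have to say how much the coalition and the message schedule can do. In~\cite{YM} adversaries communicate only over the links, and the schedule does not depend on the values of messages. On a unidirectional ring nothing more needs to be specified. Elsewhere there are two natural readings, and we treat both. An \emph{oblivious} schedule may look at the number of messages waiting on each link. A \emph{fixed} schedule is a sequence of links chosen in advance. We also treat the \emph{side-channel} model, usual in cryptography, in which one controller runs the whole coalition and the schedule. We write $\robl(G)$, $\rfix(G)$ and $\rside(G)$ for the largest coalition size that $G$ tolerates with arbitrarily small bias in these models.

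\bigskip\noindent{\bf Our Contributions:}
All our results concern a connected undirected network $G=(V,E)$ that is known to the processors. A \emph{strict bramble} is a family of connected vertex sets, every two of which intersect. Its \emph{order} is the least number of vertices needed to meet all its members, and $\sbn(G)$ is the largest order of a strict bramble in $G$. It is within a factor of two of $\tw(G)+1$, where $\tw$ is treewidth.

\begin{itemize}
\item We determine the resilience of every network in the side-channel model (Theorem~\ref{thm:side}):
\[\rside(G)=\sbn(G)-1.\]
Equivalently, a $k$-resilient protocol exists if and only if $G$ is not a minor of a $k$-simulated tree. Below the threshold the bias is zero. For coin toss we give an exact criterion for arbitrary families of coalitions (Theorem~\ref{thm:coin}).

\item Without a side channel, under oblivious schedules, we determine it up to a factor of $3$ (Theorem~\ref{thm:obl}):
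\[\sbn(G)-1\le\robl(G)\le 3\,\sbn(G)-1.\]
For example, in this model six adversaries can bias every protocol on a bidirectional ring, and $O(\sqrt n)$ can bias every protocol on a planar network.

\item The optimal protocol may need exponential communication. We give a second protocol that sends $O(n|E|\log^2 n)$ bits and is $\lfloor\tw(G)/2\rfloor$-resilient in all three models (Theorem~\ref{thm:poly}). In particular, bounded-degree expanders tolerate coalitions of linear size, with no bias and polynomial communication.

\item Under fixed schedules, the relevant parameter is the connected treewidth $\ctw(G)$ (Theorem~\ref{thm:fix}):
\[\rfix(G)\le\ctw(G)\le 4\,(\rfix(G)+2)^3.\]
The protocol that we add for this result is not efficient.
\end{itemize}

Our attacks on leader election guarantee a gain of more than $(\ln n)/n^2$. This excludes negligible bias, but it is smaller than the gain $1/n$ stated in~\cite{YM} for $k$-simulated trees. We make no new claim about the unidirectional ring.

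\bigskip\noindent{\bf Our Techniques:}
A failed election is useless to the coalition. So it is enough that \emph{one} connected set of honest processors either computes a uniform leader or fails. In our protocol every member $B$ of a strict bramble draws a secret and spreads it inside $B$. A processor in $B\cap B'$ then acts as a commitment from $B$ to $B'$. It hides the secret if $B$ is honest, and it prevents a change of the secret if $B'$ is honest. Hence one honest member suffices.

For the attacks, we assign to each set $S$ of processors the best probability with which the rest of the network can make $S$ output a given value. A coalition can run independent attacks on the components that it separates. On the other hand, a two-party argument shows that two disjoint sets cannot both be well protected. For coin toss, this extracts a strict bramble from any resilient protocol. For leader election, we multiply the two-party inequalities over the edges of a decomposition tree. To remove the side channel, we show that three adjacent adversaries can both write to and read from an oblivious schedule.

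A fixed schedule cannot be used in this way. There, honest processors on a long geodesic cycle can verify that they agree, by encoding what they saw in the \emph{number of rounds} they are willing to run.

\subsection{Related Work}

The closest works are~\cite{ADH} and~\cite{YM}. Abraham, Dolev and Halpern use Shamir's secret sharing~\cite{Shamir} on the complete network, and our polynomial protocol extends this approach to other graphs. Afek et al.~\cite{Afek} develop building blocks for rational agents. Yifrach and Mansour lift a two-party impossibility to trees, and our attacks build on that idea. Our protocol for fixed schedules uses their device of a random value that has to return to its sender. We know of no earlier result that determines the resilience of general networks, even approximately.

Secure communication on incomplete networks has mostly been studied in terms of connectivity~\cite{DDWY}. Narayanan and Prabhakaran~\cite{NP} characterize the networks in which two given parties can perform oblivious transfer. Almost-everywhere secure computation~\cite{GO} works on suitable sparse graphs by giving up on some honest parties. Our problem is different because any honest processor may veto the outcome. On complete graphs, our criterion for coin toss is the condition of Hirt and Maurer~\cite{HM} that no two coalitions cover all the processors.

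Several of our tools are classical. We use replicated secret sharing~\cite{ISN}, summation with random pads on the edges~\cite{Chaum}, and the neighbor synchronizer of~\cite{Awerbuch}. Lemma~\ref{lem:two} adapts the known two-party bounds of the full information model~\cite{Saks,GGL}. The idea that deviating players can coordinate with a scheduler appears in the work of Abraham, Dolev, Geffner and Halpern~\cite{ADGH}.

Strict brambles were introduced, under another name, by Kozawa, Otachi and Yamazaki~\cite{KOY}. Their duality theorem is due to Lardas, Protopapas, Thilikos and Zoros~\cite{LPTZ}. Diestel and M\"uller~\cite{DM} related connected treewidth to geodesic cycles, and Hamann and Wei{\ss}auer~\cite{HW} sharpened their bound.

\section{Model}\label{sec:model}

The network is a connected undirected graph $G=(V,E)$ with $V=[n]$ and $n\ge3$. Every processor knows $G$ and its own id, and has a private random string and unlimited computing power. Processors have no clocks. Each edge consists of two FIFO \emph{links}, one in each direction, and messages are finite strings.

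At time $0$ every processor wakes up. At each time $t=1,2,\dots$ the schedule \emph{serves} one link: the oldest message on that link, if there is one, is handed to its receiver. On waking up or receiving a message, a processor may send finitely many messages and may terminate with an output, possibly $\bot$ (abort). A processor that has terminated ignores its messages. Every link must be served infinitely often.

Let $\Omega=[n]$ for leader election and $\Omega=\{0,1\}$ for coin toss. We set $\out=j$ if all processors terminate with the same output $j\in\Omega$, and $\out=\FAIL$ otherwise. A protocol is a \emph{fair leader election} (FLE) protocol, or a \emph{fair coin toss} protocol, if under every admitted schedule its outcome is uniform on $\Omega$ when everybody follows it.

A coalition $C\subseteq V$ may replace the strategies of its members, the \emph{adversaries}. The other processors are \emph{honest}.

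\begin{definition}[The three models]\leavevmode
\begin{enumerate}
\item In the \emph{fixed model}, the link served at time $t$ depends only on $t$.
\item In the \emph{oblivious model}, it may also depend on the present and past numbers of messages on the links.
\item The \emph{side-channel model} admits the oblivious schedules, and a coalition is run by a single controller. The controller sees the numbers of messages on all links and the messages sent to $C$. It chooses the link to be served, and it may act for any member of $C$ at any time.
\end{enumerate}
In the first two models, adversaries are ordinary processors with arbitrary strategies, and resilience is required under every admitted schedule.
\end{definition}

A controller can simulate any deviation and schedule of the other two models.

A \emph{rational utility} is a function $u:\Omega\cup\{\FAIL\}\to[0,1]$ with $u(\FAIL)=0$. A protocol is \emph{$\epsilon$-$k$-resilient} if, for all rational utilities, no coalition of at most $k$ processors can raise the expected utility of each of its members by more than $\epsilon$. For $\epsilon=0$ it is \emph{$k$-resilient}. It is \emph{$\epsilon$-$k$-unbiased} if no such coalition can make $\Pr(\out=j)>1/|\Omega|+\epsilon$ for any $j\in\Omega$. As observed in~\cite{YM}, an $\epsilon$-$k$-resilient protocol is $\epsilon$-$k$-unbiased (take the indicator of $j$ as the utility), and an $\epsilon$-$k$-unbiased protocol is $|\Omega|\epsilon$-$k$-resilient (sum over $j$). We therefore work with bias.

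The \emph{resilience} of $G$ in a model is the largest $k\ge0$ such that $G$ has an $\epsilon$-$k$-resilient FLE protocol for every $\epsilon>0$. Thus $\rside\le\robl\le\rfix$.

\subsection{Graph Notions}

A vertex set is \emph{connected} if it is nonempty and induces a connected subgraph. A \emph{bramble} is a family of connected sets, every two of which intersect or are joined by an edge. It is \emph{strict} if every two intersect. A set \emph{covers} a bramble if it meets every member, and the \emph{order} of the bramble is the least size of a cover. The largest order of a strict bramble is $\sbn(G)$.

A \emph{lenient tree decomposition} is a tree $T$ with a \emph{bag} $X_t\subseteq V$ at each node $t$, such that the nodes whose bags contain a given vertex form a nonempty subtree, and the two ends of every edge lie in the same bag or in adjacent bags. In a \emph{tree decomposition} they must lie in the same bag. The treewidth $\tw(G)$ is the least $w$ for which there is a tree decomposition with bags of size at most $w+1$. The connected treewidth $\ctw(G)$ is defined in the same way with connected bags. A cycle is \emph{geodesic} if it contains a shortest path of $G$ between every two of its vertices.

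\begin{fact}[\cite{LPTZ}]\label{fact:dual}
The following are equivalent: $\sbn(G)\le k$; $G$ has a lenient tree decomposition with bags of size at most $k$; $G$ is a minor of the lexicographic product $T\cdot K_k$ for some tree $T$.
\end{fact}

The graph $T\cdot K_k$ has a $k$-clique for each node of $T$, and all edges between the cliques of adjacent nodes. It is a $k$-simulated tree, and every $k$-simulated tree is a subgraph of such a product. So the last condition says that $G$ is a minor of a $k$-simulated tree.

\begin{fact}[\cite{ST,KOY}]\label{fact:tw}
The largest order of a bramble is $\tw(G)+1$, and $\sbn(G)\le\tw(G)+1\le2\,\sbn(G)$.
\end{fact}

\begin{fact}[{\cite[Theorem 2]{HW}}]\label{fact:ctw}
If $G$ has a cycle and its cycles of length at most $L$ generate its cycle space, then $\ctw(G)\le\tw(G)(L-2)$.
\end{fact}

A cycle that is not geodesic is a sum of two shorter cycles. So in Fact~\ref{fact:ctw} we may take $L$ to be the length of a longest geodesic cycle.

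\section{\texttt{BrambleLead} - A Resilient Protocol for a General Network}\label{sec:bramble}

We first describe a scheme with an unspecified sharing sub-protocol, which we use again in Section~\ref{sec:poly}.

In all our protocols a processor executes a sequence of instructions of the form ``send to $u$'' and ``wait for the next message from $u$''. Messages that arrive early are queued. A message that does not encode a value of the expected type is read as a default value. Tasks indexed by a set are performed in an order common to all processors, so honest executions do not deadlock.

The scheme uses a finite abelian group $R$ and a map $\phi:R\to\Omega$ whose fibers have equal size. It also uses a finite set $J$ of indices, each with an \emph{owner} in $V$, a set of \emph{admissible} tables in $R^J$, and a function $F$ from admissible tables to $R$.

\medskip\noindent\textbf{The scheme.}
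\begin{enumerate}
\item \emph{Sharing.} Run a sub-protocol whose sequence of instructions is predetermined and whose random choices are uniform over finite sets. At its end, each processor \emph{holds} a value in $R$ for certain indices, including those it owns.
\item \emph{Barrier.} Repeat $n$ times: send ``ready'' to every neighbor, and wait for a message from every neighbor.
\item \emph{Opening.} For each index, the owner sends its value down a spanning tree of $G$ rooted at the owner. Each processor obtains a table $\tau\in R^J$.
\item \emph{Validation.} Exchange tables with all neighbors. Abort if a neighbor's table differs from $\tau$, if $\tau$ disagrees with a held value, or if $\tau$ is not admissible. Otherwise output $\phi(F(\tau))$.
\end{enumerate}

For a set $K$ of honest processors, let $\omega$ denote their random choices. The sharing messages they send and the values they hold are functions of $\omega$ and of the sharing messages that enter $K$.

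\begin{lemma}\label{lem:scheme}
Let $K$ be a connected set of honest processors, and let $Y\in R$ be a function of the values held in $K$. Assume the following.
\begin{itemize}
\item \emph{Binding:} every admissible table $\tau$ that agrees with all values held in $K$ has $F(\tau)=Y$.
\item \emph{Hiding:} for each $c\in R$ there is a permutation $\theta_c$ of the choices $\omega$ which, for any fixed entering messages, adds $c$ to $Y$ and changes no sharing message that leaves $K$.
\end{itemize}
Then $\Pr(\out=j)\le1/|\Omega|$ for every $j\in\Omega$, in the side-channel model.
\end{lemma}

\begin{proof}
Fix all randomness other than $\omega$. Let $\mathcal E$ be the set of $\omega$ for which some member of $K$ completes the barrier, and consider the first moment at which this happens. If a processor has completed $i$ iterations of the barrier, each of its honest neighbors has completed at least $i-1$. Distances inside $K$ are less than $n$. So at this moment every member of $K$ has finished sharing, and $Y$ is defined.

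Until this moment, $K$ sends only sharing and barrier messages. By hiding and induction on time, the executions with $\omega$ and $\theta_c(\omega)$ agree until then, except for the values computed and sent inside $K$. In particular, the controller sees the same things in both. Hence $\theta_c$ maps $\mathcal E\cap\{Y=y\}$ injectively into $\mathcal E\cap\{Y=y+c\}$, for all $y$ and $c$. These sets therefore have the same size, and $\Pr(\mathcal E\text{ and }\phi(Y)=j)\le1/|\Omega|$.

If $\out=j$, then $\mathcal E$ holds and all members of $K$ pass validation. As $K$ is connected, they have the same table. It is admissible and agrees with every value held in $K$, so $j=\phi(Y)$ by binding.
\end{proof}

\noindent\textbf{Sharing for \texttt{BrambleLead}.}
Let $\mathcal B$ be a nonempty strict bramble. Take $J=\mathcal B$ and $R=\mathbb Z_{|\Omega|}$, and let $\phi$ be a bijection. The owner of $B\in\mathcal B$ is a vertex of $B$. It draws $d_B\in R$ and sends it down a spanning tree of $G[B]$, and every member of $B$ holds its copy. All tables are admissible, and $F(\tau)=\sum_B\tau_B$.

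\begin{theorem}\label{thm:bramble}
\texttt{BrambleLead} is fair. If a coalition does not cover $\mathcal B$, then $\Pr(\out=j)\le1/|\Omega|$ for all $j\in\Omega$, in all three models. In particular, $G$ has a $k$-resilient FLE protocol for every $k<\sbn(G)$.
\end{theorem}

\begin{proof}
In an honest execution everybody outputs $\phi(\sum_B d_B)$, which is uniform. Suppose that the coalition misses $K\in\mathcal B$. For each $B\in\mathcal B$ choose $v_B\in B\cap K$. Let $Y$ be the sum, over all $B$, of the value that $v_B$ holds for $B$. Binding is immediate. For hiding, let $\theta_c$ add $c$ to $d_K$. During sharing, $d_K$ travels only inside $K$, and it affects exactly one term of $Y$. Now apply Lemma~\ref{lem:scheme}.
\end{proof}

\section{Adversarial Attacks on Arbitrary Protocols}\label{sec:attacks}

Fix an FLE or fair coin toss protocol. We assume no bound on its running time or on its messages. Let $\sigma$ be a round-robin schedule, and let $\sigma(t)$ be the link it serves at time $t$. This schedule is admitted in all three models.

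\subsection{Forcing a Set of Processors}

Let $S\subseteq V$. The \emph{transcript} of $S$ has an entry for each time $t$ at which $\sigma(t)$ has exactly one end in $S$. The entry is the message served at that time, or ``empty''. An \emph{attack on $S$} of length $N$ is a rule that, up to time $N$, chooses the entries of the links entering $S$ as a function of the earlier entries. Meanwhile the members of $S$ follow the protocol, and the links are served according to $\sigma$.

\begin{definition}
$p_j(S)$ is the supremum, over all $N$ and all attacks on $S$ of length $N$, of the probability that every member of $S$ has output $j$ by time $N$. In particular, $p_j(\emptyset)=1$.
\end{definition}

Randomized attacks give the same supremum, since their random choices can be fixed. We have
\begin{align}
p_j(S')&\ge p_j(S) &&\text{if }S'\subseteq S,\label{eq:mono}\\
p_j(S\cup S')&\ge p_j(S)\,p_j(S') &&\text{if $S,S'$ are disjoint and no edge joins them.}\label{eq:prod}
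\end{align}
For \eqref{eq:mono}, the attack simulates the processors of $S\setminus S'$. For \eqref{eq:prod}, run two attacks side by side. Their successes depend on disjoint sets of random strings.

\begin{lemma}\label{lem:two}
Let $S,S'\subseteq V$ be disjoint.
\begin{enumerate}
\item For an FLE protocol, $p_j(S)\,p_j(S')\ge1/n$ for every $j$.
\item For a fair coin toss protocol, $p_0(S)=1$ or $p_1(S')=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:mono} we may assume $S'=V\setminus S$, so the two sets have the same transcript. Fix $N$ and $i,j\in\Omega$. In the honest execution under $\sigma$, let $A$ be the event that all of $S$ have output $i$ by time $N$. Let $A'$ be the event that all of $S'$ have output $j$ by time $N$.

The prefixes of the transcript up to time $N$ that have positive probability form a tree with finite depth and countable branching. A prefix $\pi$ \emph{belongs} to the side that contains the sender of its next entry. That entry is a function of $\pi$ and of the random strings of that side. So the event that the transcript starts with $\pi$ is the intersection of a condition on the strings of $S$ with a condition on the strings of $S'$. This has two consequences. Given $\pi$, the two sides are independent. Also, if an attack on one side has led to $\pi$, the strings of that side have the same conditional distribution as in the honest execution.

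At a leaf, put $a(\pi)=\Pr(A\mid\pi)$ and $b(\pi)=\Pr(A'\mid\pi)$. At a prefix that belongs to $S$, put
\[a(\pi)=\mathbb E[a(\pi')\mid\pi],\qquad b(\pi)=\sup_{\pi'}b(\pi'),\]
where $\pi'$ ranges over the children of $\pi$. At a prefix that belongs to $S'$, exchange the roles of $a$ and $b$. Let $a_0,b_0$ be the values at the root. Attacks that always choose a nearly best child show that $p_i(S)\ge a_0$ and $p_j(S')\ge b_0$.

At every inner prefix the definitions give
\begin{align*}
a(\pi)b(\pi)&\ge\mathbb E[a(\pi')b(\pi')\mid\pi],\\
(1-a(\pi))(1-b(\pi))&\le\mathbb E[(1-a(\pi'))(1-b(\pi'))\mid\pi].
\end{align*}
By induction, and by independence at the leaves,
\[p_i(S)\,p_j(S')\ge\Pr(A\cap A'),\qquad (1-p_i(S))(1-p_j(S'))\le\Pr(\text{neither $A$ nor $A'$}).\]
Let $N\to\infty$. For an FLE protocol and $i=j$, the first probability tends to $1/n$. For a fair coin toss protocol and $(i,j)=(0,1)$, the second tends to $0$.
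\end{proof}

\subsection{Choosing the Coalition}

\begin{lemma}\label{lem:coin}
Let $\mathcal Z$ be a family of vertex sets such that every strict bramble is covered by a member of $\mathcal Z$. For every fair coin toss protocol there are $Z\in\mathcal Z$ and $j\in\{0,1\}$ with $p_j(V\setminus Z)=1$.
\end{lemma}

\begin{proof}
Suppose not. By \eqref{eq:prod}, for each $Z\in\mathcal Z$ and each $j$ there is a component $K_j(Z)$ of $G-Z$ with $p_j(K_j(Z))<1$. By Lemma~\ref{lem:two}, $K_0(Z)$ intersects $K_1(Z')$ for all $Z,Z'\in\mathcal Z$. Taking $Z'=Z$ gives $K_0(Z)=K_1(Z)$. So these components form a strict bramble. No $Z\in\mathcal Z$ covers it, which is a contradiction.
\end{proof}

An FLE protocol gives a coin by taking the parity of the leader, but an attack on this coin need not be an attack on the election. It could make honest processors elect different leaders of the same parity, and then the election fails. We therefore treat elections directly.

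\begin{lemma}\label{lem:bag}
For every FLE protocol, every $j$ and every lenient tree decomposition, some nonempty bag $X$ satisfies
\[p_j(V\setminus X)\ \ge\ \frac{n^{1/n}}{n}\ >\ \frac1n+\frac{\ln n}{n^2}.\]
\end{lemma}

\begin{proof}
Root the tree $T$ at a nonempty bag. As long as some bag is contained in the bag of its parent, contract its node into the parent. This preserves the decomposition and creates no new bags. At the end, every node is the highest node containing some vertex. So all bags are nonempty, and $T$ has $m\le n$ nodes.

For adjacent nodes $s,t$, let $A_{s,t}$ be the set of vertices that appear only in bags of the component of $T-s$ containing $t$. For a fixed $s$, the sets $A_{s,t}$ partition $V\setminus X_s$. No edge joins two of them, because nodes in different components of $T-s$ are neither equal nor adjacent. Also, $A_{s,t}$ and $A_{t,s}$ are disjoint. By \eqref{eq:prod} and Lemma~\ref{lem:two},
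\[\prod_{s\in V(T)}p_j(V\setminus X_s)\ \ge\prod_{\{s,t\}\in E(T)}p_j(A_{s,t})\,p_j(A_{t,s})\ \ge\ n^{-(m-1)}.\]
So one of the $m$ factors on the left is at least $n^{-1+1/m}\ge n^{-1+1/n}$. Finally, $n^{1/n}>1+(\ln n)/n$.
\end{proof}

\subsection{Carrying Out the Attack}

An attack on $V\setminus C$ uses the whole transcript, while each adversary sees only a part of it. The next lemma shows how the coalition can pool these parts.

\begin{lemma}\label{lem:implement}
Let $C$ be a nonempty coalition and let $p<p_j(V\setminus C)$. There are a deviation of $C$ and a schedule with $\Pr(\out=j)>p$:
\begin{enumerate}
\item in the side-channel model;
\item in the fixed model, if $C$ is connected and $|C|\ge2$;
\item in the oblivious model, if every component of $G[C]$ has at least three vertices.
\end{enumerate}
\end{lemma}

\begin{proof}
Take an attack on $S=V\setminus C$, of some length $N$, that succeeds with probability greater than $p$. It suffices to make the honest processors receive exactly what they receive in this attack, and then to let all adversaries output $j$.

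\emph{Part 1.} The controller follows $\sigma$, and puts each prescribed message on its link just before the link is served.

\emph{Part 2.} Choose a \emph{home} vertex in $C$ and a closed walk in $G[C]$ that starts there and visits all of $C$. In a \emph{lap}, a token message is passed along the walk while the schedule serves the links of the walk in order. The home starts the first lap on waking up, and starts each further lap when the token returns. The token carries a counter and the transcript so far. The execution consists of frames $t=1,\dots,N$, each with three steps.
\begin{enumerate}
\item[(a)] The token makes a lap. If $\sigma(t)$ leads from $C$ to $S$, its sender sends the prescribed message, if any, the first time it receives the token in this lap.
\item[(b)] The schedule serves $\sigma(t)$, unless both its ends are in $C$.
\item[(c)] The token makes another lap. If $\sigma(t)$ leads from $S$ to $C$, its receiver writes the new entry on the token.
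\end{enumerate}
In one more lap, each adversary outputs $j$ at the token's last visit. Afterwards the schedule is round-robin. This schedule is a fixed sequence of links.

\emph{Part 3.} Each component $D$ of $G[C]$ has its own token and runs the frames above, with the laps of the different components served one after another. We add a step (d) to each frame, in which all components learn the new entry. Since $|D|\ge3$, we can choose the home $h$ of $D$ to have two neighbors $u,v\in D$. Encode entries as nonnegative integers. Let $x_D$ be the entry that $D$ collected in step (c), or $0$ if $\sigma(t)$ does not lead from $S$ to $D$. Every home has to learn $x=\sum_D x_D$.

At the end of step (c), $h$ sends $x_D$ dummy messages to $u$, followed by one request to $u$ and one to $v$. The processors $u$ and $v$ ignore dummies and answer every request with one reply. Until the reply of $v$ arrives, $h$ answers every reply of $u$ with a new request to $u$.

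The schedule computes $x$ from the numbers of messages on the links $h\to u$. Then it does the following in each component. It delivers the dummies and the two requests. It serves $u\to h$ and then $h\to u$, and does so $x$ times in all. Finally it serves $v\to h$ and then $u\to h$. Thus $h$ receives exactly $x$ replies from $u$ before the reply of $v$, and learns $x$. When the last reply of $u$ arrives, the links inside $D$ are empty, and $h$ starts the next lap.

This schedule uses only the numbers of messages on the links. Whatever numbers it reads, each frame is finite, so it eventually becomes round-robin.
\end{proof}

\begin{theorem}\label{thm:attack}
Suppose that $G$ has a lenient tree decomposition with bags of size at most $k$. For every FLE protocol and every $j$, some coalition achieves $\Pr(\out=j)>1/n+(\ln n)/n^2$. Its size is at most $k$ in the side-channel model and at most $3k$ in the oblivious model. If the bags are connected, size $\max(k,2)$ suffices in the fixed model.
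\end{theorem}

\begin{proof}
Take the bag $X$ of Lemma~\ref{lem:bag}. In the side-channel model let $C=X$. In the oblivious model, extend each vertex of $X$ to a connected set of three vertices, and let $C$ be the union of these sets. In the fixed model let $C=X$, adding a neighbor if $|X|=1$. In each case $p_j(V\setminus C)\ge p_j(V\setminus X)$ by \eqref{eq:mono}, and Lemma~\ref{lem:implement} applies.
\end{proof}

\section{Resilience with Side Channels and with Oblivious Schedules}

\begin{theorem}\label{thm:side}
In the side-channel model, the following are equivalent for every $k\ge1$.
\begin{enumerate}
\item $G$ has a $k$-resilient FLE protocol.
\item $G$ has an $\epsilon$-$k$-resilient FLE protocol for $\epsilon=(\ln n)/n^2$.
\item $G$ has a strict bramble of order greater than $k$.
\item $G$ is not a minor of a $k$-simulated tree.
\end{enumerate}
In particular, $\rside(G)=\sbn(G)-1$.
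\end{theorem}

\begin{proof}
Clearly 1 implies 2. By Fact~\ref{fact:dual} and Theorem~\ref{thm:attack}, 2 implies 3. By Theorem~\ref{thm:bramble}, 3 implies 1. Fact~\ref{fact:dual} gives the equivalence of 3 and 4.
\end{proof}

\begin{theorem}\label{thm:obl}
In the oblivious model, $G$ has a $k$-resilient FLE protocol if $k<\sbn(G)$. It has no $\epsilon$-$k$-resilient FLE protocol if $k\ge3\,\sbn(G)$ and $\epsilon\le(\ln n)/n^2$. Hence
\[\lfloor\tw(G)/2\rfloor\ \le\ \sbn(G)-1\ \le\ \robl(G)\ \le\ 3\,\sbn(G)-1\ \le\ 3\,\tw(G)+2.\]
\end{theorem}

\begin{proof}
Combine Theorems~\ref{thm:bramble} and~\ref{thm:attack} with Facts~\ref{fact:dual} and~\ref{fact:tw}.
\end{proof}

For coin toss, a coalition goes from no advantage to almost complete control at the threshold.

\begin{theorem}\label{thm:coin}
Let $\mathcal Z$ be a nonempty family of nonempty coalitions, in the side-channel model. If some strict bramble is covered by no member of $\mathcal Z$, there is a fair coin toss protocol in which no member of $\mathcal Z$ can raise the probability of either value above $1/2$. Otherwise, for every fair coin toss protocol, some member of $\mathcal Z$ can obtain one of the two values with probability arbitrarily close to $1$.

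In the oblivious model, every fair coin toss protocol can be controlled in this way by a coalition of size at most $3\,\sbn(G)$.
\end{theorem}

\begin{proof}
The protocol is \texttt{BrambleLead}, and the attack follows from Lemmas~\ref{lem:coin} and~\ref{lem:implement}. For the last statement, apply Lemma~\ref{lem:coin} to all sets of size $\sbn(G)$, and enlarge $Z$ as in Theorem~\ref{thm:attack}.
\end{proof}

\noindent\textbf{Remark.}
The three models often agree. In the $m\times m$ grid with $m\ge2$, the unions of a row and a column form a strict bramble of order $m$. The columns are the bags of a lenient tree decomposition, and they are connected. So the resilience is exactly $m-1$ in all three models.

\medskip\noindent\textbf{Remark.}
In none of the models are $k$-simulated trees the only obstruction. Take a path and a vertex $h$ adjacent to all of it. The connected bags $\{h,v\}$, in the order of the path, show that two adversaries suffice. But if this graph is a $k$-simulated tree, the tree is a star around the part containing $h$. Removing that part leaves at most $k$ subpaths, each within a single part, so $n\le k+k^2$.

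\section{\texttt{LinkedLead} - A Protocol with Polynomial Communication}\label{sec:poly}

A bramble may have exponentially many members. We now replace it by a small set of processors, using an argument of Reed~\cite{Reed}.

\begin{lemma}\label{lem:linked}
If $\tw(G)\ge2k$, there is a set $W$ of $2k+1$ vertices such that, for every $C$ with $|C|\le k$, some component of $G-C$ contains at least $k+1$ vertices of $W$.
\end{lemma}

\begin{proof}
By Fact~\ref{fact:tw} there is a bramble with a smallest cover $X$ of size at least $2k+1$. Some members of the bramble avoid $C$, and all such members lie in one component $K$ of $G-C$. So $C\cup(X\cap K)$ is a cover, and the minimality of $X$ gives $|X\setminus K|\le k$. Let $W$ consist of any $2k+1$ vertices of $X$.
\end{proof}

For each prime dividing $n$, take the smallest field of that characteristic with more than $n$ elements. Let $R$ be the product of these fields. Then $n$ divides $|R|$, so there is a map $\phi:R\to[n]$ with fibers of equal size. An element of $R$ takes $O(\log^2n)$ bits. Choose $\alpha_1,\dots,\alpha_n\in R$ that are distinct and nonzero in every coordinate. Polynomial interpolation at these points works as in a field, coordinate by coordinate.

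\medskip\noindent\textbf{Sharing for \texttt{LinkedLead}.}
We use the scheme of Section~\ref{sec:bramble} with $J=W$, where each $w\in W$ owns its own index. Each $v\in W$ draws a uniform polynomial $f_v$ over $R$ of degree at most $k$. For $v\notin W$ let $f_v=0$. Then, for each $w\in W$:
\begin{enumerate}
\item Each processor $v$ sends an independent uniform pad $r^w_{vu}\in R$ to each neighbor $u$.
\item Each processor $v$ waits for its neighbors' pads and computes
\[z^w_v=f_v(\alpha_w)+\sum_{u:\{u,v\}\in E}\bigl(r^w_{uv}-r^w_{vu}\bigr).\]
\item The values $z^w_v$ are added up along a spanning tree rooted at $w$. Each $v\ne w$ sends its parent the sum of $z^w_v$ and its children's messages. The root computes the same sum, calls it $y_w$, and holds it.
\end{enumerate}
A table is admissible if $\tau_w=f(\alpha_w)$ for all $w\in W$, for some polynomial $f$ of degree at most $k$. In that case $F(\tau)=f(0)$.

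\begin{theorem}\label{thm:poly}
If $\tw(G)\ge2k$, then \texttt{LinkedLead}, with $W$ as in Lemma~\ref{lem:linked}, is a $k$-resilient FLE protocol in all three models. It sends $O(n|E|\log^2n)$ bits.
\end{theorem}

\begin{proof}
Each link carries $O(n)$ elements of $R$ and $n$ barrier messages. In an honest execution the pads cancel, so $y_w=\sum_v f_v(\alpha_w)$. Everybody outputs $\phi(\sum_v f_v(0))$, which is uniform.

Let $|C|\le k$, and let $K$ be the component given by Lemma~\ref{lem:linked}. Fix $k+1$ members $w$ of $W\cap K$. Let $Y$ be the value at $0$ of the polynomial of degree at most $k$ that interpolates their values $y_w$. Binding follows from the uniqueness of interpolation.

For hiding, fix $h\in W\cap K$ and let
\[g(x)=\prod_{w\in W\setminus K}(1-x/\alpha_w).\]
This polynomial has degree at most $k$, and $g(0)=1$. For each $w\in W\cap K$, fix a path from $h$ to $w$ inside $K$. The permutation $\theta_c$ adds $cg$ to $f_h$. For each $w\in W\cap K$, it also adds $cg(\alpha_w)$ to the pad $r^w_{uv}$ of every link $u\to v$ along the path from $h$ to $w$.

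If $w\in W\setminus K$, then $g(\alpha_w)=0$ and no $z^w_v$ changes. If $w\in W\cap K$, the changes cancel at every vertex other than $w$, and $z^w_w$ grows by $cg(\alpha_w)$. The value $z^w_w$ enters no sharing message. So the only messages that change are pads inside $K$. Each $y_w$ with $w\in W\cap K$ grows by $cg(\alpha_w)$, and therefore $Y$ grows by $cg(0)=c$. Lemma~\ref{lem:scheme} completes the proof.
\end{proof}

On the complete graph this gives the optimal range $k<n/2$. The set $W$ is chosen once for the network, and we do not claim that it is easy to find.

\section{Resilience with Fixed Schedules}

Part 3 of Lemma~\ref{lem:implement} needs a schedule that reacts to the traffic. We show that without this ability a long geodesic cycle gives resilience, even when the treewidth is small.

Let $Q$ be a geodesic cycle of length $L\ge2(k+1)^2$, where $k\ge1$. Rename its processors $1,\dots,L$ in cyclic order. With $R$, $\phi$ and $\alpha_i$ as in Section~\ref{sec:poly}, put
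\[e_i=(1,\alpha_i,\dots,\alpha_i^{2k-1})\in R^{2k}.\]
Fix a parameter $s$, and an injective map $\nu$ from $R^L$ to the powers $4n,(4n)^2,\dots$. Let $\nu_{\max}$ be its largest value.

\medskip\noindent\textbf{The protocol \texttt{CycleLead}.}
A processor of $Q$ reads only messages from its predecessor. In steps 1--3 it sends only to its successor.
\begin{enumerate}
\item Each $i\in Q$ draws a uniform $d_i\in R$. The partial sums of $\sum_i d_ie_i$ travel from $1$ to $L$. The total $y$ then travels from $L$ around to $L-1$, and each processor stores it.
\item For $i=1,\dots,L$, the value $d_i$ travels from $i$ around to its predecessor. Each processor obtains a table $\tau\in R^L$ in which its own entry is its own value. It aborts unless $\sum_i\tau_ie_i$ equals its stored total.
\item For $i=1,\dots,L$, repeat $\nu(\tau)$ times, each processor using its own table: processor $i$ sends a fresh uniform $s$-bit string, waits for the next message, and aborts unless the two are equal; every other processor of $Q$ forwards one message. We call each repetition a \emph{trip} of $i$.
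\item Each processor of $Q$ sends the \emph{result} $\phi(\sum_i\tau_i\alpha_i^{2k})$ to its children in a fixed spanning forest of $G$ whose roots are the vertices of $Q$, and outputs it. A processor outside $Q$ only waits for one message from its parent, forwards it to its children as a result, and outputs it.
\end{enumerate}

Fix a coalition $C$ with $|C|\le k$, a deviation and a fixed schedule. For each component $D$ of $G[C]$ that meets $Q$, choose a vertex of $D\cap Q$, and take the arc of vertices within distance $|D|-1$ of it along $Q$. This arc contains $D\cap Q$ because $Q$ is geodesic. Let $U$ be the union of these arcs, and let $H=Q\setminus U$. The members of $H$ are honest, and $|U|\le2k$. The set $H$ consists of at most $k+1$ intervals of $\{1,\dots,L\}$, and $|H|\ge L-2k>2k(k+1)$. So $H$ contains an interval $I$ of $2k+1$ consecutive integers.

\begin{lemma}\label{lem:agree}
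The probability that all members of $H$ complete step 3 and two of them have different tables is at most $L^2\nu_{\max}2^{-s}$.
\end{lemma}

\begin{proof}
Fix distinct $u,v\in H$. Call a trip of $u$ \emph{$v$-quiet} if, between sending its string and reading the answer, $v$ sends nothing and no honest processor sends a result. We claim that a given trip is both $v$-quiet and successful with probability at most $2^{-s}$.

Let $P$ be the set of vertices of $Q$ strictly after $v$ and before $u$. Let $M$ be the union of $P$ and the components of $G[C]$ that meet $P$. The arc of such a component avoids $u$ and $v$, so $M\cap Q=P$. An honest member of $M$ reads only its predecessor, which is in $P\cup\{v\}$. An adversary in $M$ has only honest neighbors outside $M$, and those other than $v$ send it nothing but results. So $M$ is affected from outside only by messages of $v$ and by results sent by honest processors. The predecessor of $u$ is also in $P\cup\{v\}$.

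Fix all randomness except the string of the given trip. This determines the execution until the string is drawn. From that moment, let $M$ run under the fixed schedule with no new messages placed on links entering $M$, and with $v$ silent. This run does not depend on the string. It determines the next unread message from the predecessor of $u$, if there is one. If the trip is $v$-quiet, this is the message that $u$ reads. At most one of the $2^s$ strings matches it, which proves the claim.

By a union bound, except with probability $L^2\nu_{\max}2^{-s}$, no successful trip of any $u\in H$ is $v$-quiet for any other $v\in H$. Suppose that this holds and that $u$ and $v$ complete step 3 with tables $\tau^u$ and $\tau^v$. The trips of $u$ are disjoint in time. Processor $v$ sends at most $L+1+L\nu(\tau^v)$ messages in steps 1--3, and honest processors send at most $n$ results in total. Therefore
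\[\nu(\tau^u)\le L+1+L\nu(\tau^v)+n<4n\,\nu(\tau^v).\]
The same holds with $u$ and $v$ exchanged. Both values of $\nu$ are powers of $4n$, so they are equal, and $\tau^u=\tau^v$.
\end{proof}

\begin{lemma}\label{lem:cycle}
In the fixed model, \texttt{CycleLead} is an $\epsilon$-$k$-unbiased FLE protocol for $\epsilon=L^2\nu_{\max}2^{-s}$.
\end{lemma}

\begin{proof}
In an honest execution everybody outputs $\phi(\sum_i d_i\alpha_i^{2k})$. This is uniform because $\alpha_1$ is invertible.

Now consider the deviation. The Vandermonde matrix of the $2k+1$ points of $I$ is invertible, so there is $\gamma\in R^I$ with
\[\sum_{i\in I}\gamma_ie_i=0,\qquad\sum_{i\in I}\gamma_i\alpha_i^{2k}=1.\]
Fix all randomness except $(d_i)_{i\in I}$. If some member of $I$ stores a total in step 1, let $y$ be the total stored by the first one to do so, and consider the equation
\begin{equation}\label{eq:syndrome}
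\sum_{i\in U}x_ie_i=y-\sum_{i\in H}d_ie_i.
\end{equation}
It has at most one solution $x\in R^U$, since $|U|\le2k$. Let $\mathcal E$ be the event that $y$ is defined and a solution exists. On $\mathcal E$ put
\[Y=\sum_{i\in H}d_i\alpha_i^{2k}+\sum_{i\in U}x_i\alpha_i^{2k}.\]

Until $y$ is stored, the members of $I$ send only partial sums. Adding $c\gamma$ to $(d_i)_{i\in I}$ does not change the partial sum computed by the last member of $I$, and the other partial sums stay inside $I$. So this shift changes neither $y$ nor equation \eqref{eq:syndrome}. It preserves $\mathcal E$ and adds $c$ to $Y$. Hence $\Pr(\mathcal E\text{ and }\phi(Y)=j)\le1/n$.

Suppose that $\out=j$ and that all members of $H$ have the same table $\tau$. Then $\tau_i=d_i$ for $i\in H$. By the test in step 2, $(\tau_i)_{i\in U}$ solves \eqref{eq:syndrome}. So $\mathcal E$ holds and $j=\phi(Y)$. Lemma~\ref{lem:agree} bounds the probability of the remaining case.
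\end{proof}

\begin{theorem}\label{thm:fix}
Every network satisfies $\rfix(G)\le\ctw(G)\le4\,(\rfix(G)+2)^3$. In particular, a class of networks has bounded resilience in the fixed model if and only if it has bounded connected treewidth.
\end{theorem}

\begin{proof}
A tree decomposition is also a lenient one. So Theorem~\ref{thm:attack} gives an attack by $\ctw(G)+1\ge2$ adversaries, which proves the first inequality.

For the second, let $\rho=\rfix(G)$. If $G$ is a tree then $\ctw(G)=1$ and we are done. Otherwise let $L$ be the length of a longest geodesic cycle. Theorem~\ref{thm:poly} gives $\tw(G)\le2\rho+1$. If $L\ge2(\rho+2)^2$, then Lemma~\ref{lem:cycle} with $k=\rho+1$ and $s\to\infty$ contradicts the definition of $\rho$. So $L<2(\rho+2)^2$, and Fact~\ref{fact:ctw} gives $\ctw(G)\le(2\rho+1)\cdot2(\rho+2)^2\le4(\rho+2)^3$.
\end{proof}

\noindent\textbf{Remark.}
The two kinds of schedule can give very different answers. The bidirectional ring is a minor of a ladder, so its strict bramble number is at most $2$ and $\robl\le5$. By Lemma~\ref{lem:cycle}, the same ring has $\rfix\ge\lfloor\sqrt{n/2}\rfloor-1$.

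\end{document}
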